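# The Predictive Variance of Infinitely Wide ReLU Ensembles Measures Input Density in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

The disagreement within a deep ensemble is widely used to flag out-of-distribution (OOD) inputs. Kobayashi, Vilimelis Aceituno and von Oswald traced it to two sources, functional noise and kernel noise, and found that they detect different outliers. We determine what each source measures when the width tends to infinity first and the sample size $N$ second.

We consider ReLU networks of any depth, trained by gradient flow on the squared loss. The inputs are i.i.d. with a compactly supported density $p$ on a fixed manifold of dimension $m\ge3$. After training to convergence, the variance at a random test point where $p>0$ behaves like $(Np(x))^{-3/m}$ times a functional of a Poisson process. If training stops at a time $1\ll t\ll N^{1+1/m}$, the random factor disappears, and the variance is asymptotic to $(\nu(x)/(tp(x)))^{3/(m+1)}$ for an explicit function $\nu$. The early-stopped variance therefore attains the optimal AUROC against outliers with density proportional to $\nu$. The fully trained variance does not, unless $\nu/p$ is constant.

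For one hidden layer, a bounded full-dimensional density and noiseless labels satisfying a source condition, we also find the limit of the kernel noise. It has a different exponent and a label-dependent factor, and it can rank the rarest inputs as the most familiar.

## 1 Introduction

A common way to decide whether an input is unfamiliar is to train several networks from independent initializations and measure how much they disagree [2]. The method works well [3], but the reason is unclear. At infinite width, training is described by the neural tangent kernel (NTK) [4, 5], and the resulting variance is not that of a Bayesian posterior [6]. In linear interpolation it is just the initialization noise that training has failed to remove [8]. Moreover, no detector has a guarantee until one specifies the outliers it is meant to find [7].

Kobayashi et al. [1] approached this problem by separating two sources of variance. The *functional noise* comes from the random initial function, and the *kernel noise* comes from the random finite-width NTK. In their toy experiment the first follows the distance to the data and the second follows an angle. On images, the better detector changes with the outlier set. Their explicit ReLU formulas concern a single training point, which leaves open what the two sources measure on a large sample.

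Several results bear on this question. Ciosek et al. [9] show that the error of fitting a random network vanishes on the data distribution, and Zanger et al. [10] identify this error with the ensemble variance at infinite width. Kernel residuals can estimate the support of a distribution [12]. The Sobolev smoothness of the ReLU kernels and of the initial function is known on the sphere [13, 14], and convergence rates are known for interpolation with a kernel of the wrong smoothness [15, 16].

The closest work is by Pauwels, Bach and Vert [11]. They relate population leverage scores of translation-invariant kernels to a power of the density. Their quantity is the value of a minimization problem for a single kernel. An ensemble interpolates with one kernel and draws its noise from a smoother one, so its variance has no such description. On the data, it is smaller than the posterior variance of the NTK by a power of $N$. Errors that are negligible for the latter can therefore dominate it.

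We obtain the following results, always at infinite width, with ReLU activations, squared loss and gradient flow.

- **Functional noise measures density.** For any depth and any compactly supported density on a manifold of dimension at least three, we find the limit of the variance at random test points. We do so both at convergence and for stopping times $1\ll t\ll N^{1+1/m}$ (Theorem 2.3). The density need not be continuous, and the labels are arbitrary.
- **An OOD guarantee.** In the same setting, the early-stopped variance is asymptotically a likelihood-ratio test against an explicit background density. Against that background its AUROC is optimal. Training to zero loss is strictly worse, unless the likelihood ratio is constant (Proposition 3.1).
- **Kernel noise measures something else.** For one hidden layer, a bounded density on $\mathbb R^d$ with $d\ge3$, and noiseless labels satisfying a source condition, we find its limit too (Theorem 2.4). We construct a problem on which the two noise sources have AUROC close to $1$ and close to $0$ (Proposition 3.2).

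## 2 Wide ReLU ensembles and their two noise sources

We use the architecture of [1]. It has $L\ge2$ layers $z^{l+1}=\sqrt{2/h_l}\,W^{l+1}x^l+b^{l+1}$, ReLU activations, standard Gaussian weights and biases, input dimension $d$ and a scalar output. Put
$$\tilde x=(\sqrt{2/d}\,x,\,1),\qquad q_l(x)=2|x|^2/d+l .$$
The infinite-width kernels start from $\mathcal K_1=\Theta_1=\tilde x\cdot\tilde x'$. With $\cos\theta_l=\mathcal K_l(x,x')/\sqrt{q_l(x)q_l(x')}$, they satisfy
$$
\mathcal K_{l+1}=1+\mathcal K_l+\frac{\sqrt{q_l(x)q_l(x')}}{\pi}(\sin\theta_l-\theta_l\cos\theta_l),
\qquad
\Theta_{l+1}=\mathcal K_{l+1}+\Big(1-\frac{\theta_l}{\pi}\Big)\Theta_l. \tag{1}
$$
The initial function $f_0$ is a centered Gaussian process with covariance $\mathcal K=\mathcal K_L$, and $\Theta=\Theta_L$ is the NTK.

Take distinct inputs $\mathcal X=(x_1,\dots,x_N)$ and labels $\mathcal Y$. Infinite-width gradient flow on $\frac1{2N}\sum_k(f(x_k)-y_k)^2$ is given by
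$$
f_t(x)=f_0(x)+\mathcal Q_t(x)(\mathcal Y-f_0(\mathcal X)),\qquad
\mathcal Q_t(x)=\Theta(x,\mathcal X)\Theta(\mathcal X,\mathcal X)^{-1}\big(I-e^{-t\Theta(\mathcal X,\mathcal X)/N}\big).
$$
For signed measures and a kernel $k$, write $\langle u,v\rangle_k=\iint k\,du\,dv$. The predictive variance over initializations is then
$$
\mathbb V^a_t(x)=\|u_x\|_{\mathcal K}^2,\qquad u_x=\delta_x-\sum_k\mathcal Q_t(x)_k\,\delta_{x_k}. \tag{2}
$$
At $t=\infty$, this is the infinite-width value of the functional noise $\mathbb V^a$ of [1].

### 2.1 Predictive variance induced by the functional noise

We begin with a bound that holds for every dataset. Its lower half is a form of local nondeterminism [18].

**Proposition 2.1.** *For every compact $\Omega\subset\mathbb R^d$ there are $c,C>0$, depending only on $\Omega$ and $L$, such that for all $\mathcal X\subset\Omega$, $x\in\Omega$ and $t\in[0,\infty]$,*
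$$\mathbb V^a_t(x)\ge c\operatorname{dist}(x,\mathcal X)^3,\qquad \mathbb V^a_\infty(x)\le C\operatorname{dist}(x,\mathcal X).$$

To compare points inside the support of the data, we need much finer information.

**Assumption 2.2.** $M\subset\mathbb R^d$ is a smooth embedded submanifold of dimension $m\ge3$, possibly $\mathbb R^d$ itself. The inputs are i.i.d. from a distribution $P$ with compact support $S\subset M$ and density $p$ with respect to volume on $M$. The manifold, $P$ and $L$ stay fixed as $N\to\infty$.

The limits are expressed on the tangent space at $x$, which we identify isometrically with $\mathbb R^m$. For a tangent vector $v$, let
$$|v|_l^2=\frac{2|v|^2}{d\,q_l(x)}-\frac{4(x\cdot v)^2}{d^2q_l(x)^2}.$$
Let $A_x(\xi)$ and $B_x(\xi)$ be the Fourier transforms, away from $\xi=0$, of
$$
-\frac1\pi\sum_{l<L}(q_1+\dots+q_l)\,|v|_l
\qquad\text{and}\qquad
\frac1{3\pi}\sum_{l<L}q_l\,|v|_l^3. \tag{3}
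$$
These are the leading singularities of $\Theta$ and $\mathcal K$. The transforms of $-|v|$ and $|v|^3$ are positive multiples of $|\xi|^{-m-1}$ and $|\xi|^{-m-3}$. Hence $A_x$ and $B_x$ are positive, even and homogeneous of these degrees. Throughout, $d\xi$ is Lebesgue measure divided by $(2\pi)^m$.

Let $\mathcal G$ be the space of real, globally $\frac12$-Hölder functions on $\mathbb R^m$ whose Fourier transform is a function away from the origin and satisfies
$$|G|_*^2=\int_{\xi\ne0}|\hat G|^2/A_x\,d\xi<\infty .$$
This seminorm controls the Hölder seminorm and vanishes only on constants. So, for a nonempty locally finite set $\Pi$, the functions in $\mathcal G$ that vanish on $\Pi$ form a Hilbert space. Let $G_\Pi$ represent evaluation at the origin in this space:
$$G_\Pi|_\Pi=0,\qquad \langle G_\Pi,F\rangle_*=F(0)\quad\text{whenever }F\in\mathcal G,\ F|_\Pi=0. \tag{4}$$

Set $U_\Pi=\hat G_\Pi/A_x$. For finite $\Pi$ it equals $1-\sum_yc_ye^{-i\xi\cdot y}$, where the $c_y$ are the ordinary kriging weights. In general it is the limit of these residuals over increasing finite subsets. Taking for $\Pi$ a Poisson process of intensity one, define
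$$
Z_x=\int B_x|U_\Pi|^2d\xi,\qquad \nu(x)=\Big(\int B_xe^{-2A_x}d\xi\Big)^{(m+1)/3}. \tag{5}
$$
Neither definition involves $p$ or the labels.

**Theorem 2.3.** *Under Assumption 2.2, let $x$ be drawn independently of the data from a distribution that is absolutely continuous with respect to $P$.*

*(a) Jointly with $x$,*
$$(Np(x))^{3/m}\,\mathbb V^a_\infty(x)\xrightarrow{\ d\ }Z_x .$$
*Almost surely $0<Z_x<\infty$, and the law of $Z_x$ given $x$ has unbounded support. For finitely many independent test points the convergence is joint, with independent Poisson processes.*

*(b) If $t\to\infty$ and $t/N^{1+1/m}\to0$, then in probability*
$$\Big(\frac{t\,p(x)}{\nu(x)}\Big)^{3/(m+1)}\mathbb V^a_t(x)\to1 .$$

The proof is in Appendix A.2. We record three consequences.

- By (b), $\nu(x)\,t^{-1}\,\mathbb V^a_t(x)^{-(m+1)/3}$ is a consistent estimator of $p(x)$. By (a), the fully trained ensemble keeps a multiplicative error, as a nearest-neighbor density estimator does.
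- Suppose that $M$ lies in a sphere centered at the origin, as it does for normalized inputs. Then $x\cdot v=0$ in (3), and $\nu$ is constant. Up to a constant factor, the law of $Z_x$ depends only on $m$. Depth and the shape of the manifold then have no effect on the limiting ranking of inputs.
- For $L=2$ and $M=\mathbb R^d$, a linear change of variables in (5) gives $\nu(x)\propto(1+2|x|^2/d)^{-(d+7)/6}$.

### 2.2 Predictive variance induced by the kernel noise

Subtracting the initial function from each member removes the functional noise. For one hidden layer of width $h$, the remaining first-order variance term of [1, Proposition 2.1] can be written as
$$
\mathbb V^c(x)=\mathbb V_{\theta_0}\big[\langle u_x,\alpha_N\rangle_{\Theta_{\theta_0}}\big],
\qquad
\alpha_N=\sum_k\big(\Theta(\mathcal X,\mathcal X)^{-1}\mathcal Y\big)_k\delta_{x_k}.
$$
Here $\Theta_{\theta_0}$ is the empirical NTK and $t=\infty$. The product $h\mathbb V^c$ does not depend on $h$.

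**Theorem 2.4.** *Let Assumption 2.2 hold with $L=2$, $M=\mathbb R^d$ and bounded $p$. Suppose that $y_k=\int\Theta(x_k,x')\alpha(x')\,dx'$, where $\alpha$ is bounded and compactly supported, and that $p$ is bounded away from zero on a neighborhood of its support. Define*
$$\lambda(x,\xi)=\int_{\xi\cdot(x'-x)>0}(\tilde x\cdot\tilde x')\,\alpha(x')\,dx' .$$
*Then, for test points as in Theorem 2.3 and in the sense of its part (a),*
$$(Np(x))^{1/d}\,h\mathbb V^c(x)\xrightarrow{\ d\ }Z^c_x=\frac6{q_1(x)}\int\lambda(x,\xi)^2A_x(\xi)\,|U_\Pi(\xi)|^2d\xi .$$
*The limit is zero if $\lambda(x,\cdot)\equiv0$, and almost surely positive otherwise.*

The proof is in Appendix A.3. Both noise sources are quadratic forms in the same local residual $U_\Pi$. The kernel noise weights it by integrals of $\alpha$ over all half-spaces whose boundary passes through $x$, so distant labels affect it at leading order. Where this weight is not identically zero, the ratio $\mathbb V^c/\mathbb V^a_\infty$ has order $N^{2/d}/h$.

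## 3 Disentangling OOD detection

The AUROC of a score is the probability that it is larger at $x_{\rm out}\sim P_{\rm out}$ than at an independent $x_{\rm in}\sim P$, with ties counted as one half. The probability includes the draw of the training inputs. The proofs for this section are in Appendix A.4.

### 3.1 Which test does the functional noise perform?

**Proposition 3.1.** *Let Assumption 2.2 hold, and let $1\ll t\ll N^{1+1/m}$.*

1. *If $P_{\rm out}(S)=0$, the AUROC of both $\mathbb V^a_t$ and $\mathbb V^a_\infty$ tends to $1$.*
2. *Let $P_{\rm out}$ have density proportional to $\nu\mathbf 1_{\{p>0\}}$, and let $\mathrm{AUROC}^*$ be the largest AUROC of any score, including scores that use $p$. Then the AUROC of $\mathbb V^a_t$ tends to $\mathrm{AUROC}^*$.*
3. *In the setting of part 2, suppose that $\nu/p$ is not $P$-almost surely constant. Then the AUROC of $\mathbb V^a_\infty$ has limit superior strictly below $\mathrm{AUROC}^*$.*

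The architecture thus selects a definition of "outlier" for which the early-stopped ensemble is asymptotically optimal. For normalized inputs, that definition is low density.

### 3.2 Does the kernel noise detect low density?

**Proposition 3.2.** *For every $d\ge3$ and $\varepsilon>0$, there are $p$ and $\alpha$ satisfying the hypotheses of Theorem 2.4 with the following property. The density takes two positive values, $P_{\rm out}$ is uniform on the region where it takes the smaller one, and*
$$\liminf_N\mathrm{AUROC}(\mathbb V^a_\infty)\ge1-\varepsilon,\qquad \limsup_N\mathrm{AUROC}(\mathbb V^c)\le\varepsilon .$$

The two noise sources can therefore give almost opposite rankings, even with unlimited data and noiseless labels.

## 4 Conclusion

For infinitely wide ReLU networks and data of dimension at least three, the functional noise is a negative power of the input density, multiplied by a factor that we identify. This yields an OOD guarantee and a provable benefit of early stopping. In the one-hidden-layer setting of Theorem 2.4, the kernel noise also carries a nonlocal function of the labels, which can outweigh the density.

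The results have clear limits. We take the width and the ensemble size to infinity before $N$. The dimension is fixed, and we give no rates of convergence, so we make no quantitative claim about image benchmarks. Dimensions one and two, the kernel noise of deeper networks, and the mixed terms $\mathbb V^i$ and $\mathbb V^{cor}$ of [1] are not covered by our limit theorems.

## A Appendix

Put $s=(m+1)/2$, and fix a compact $M_0\subset M$ with $S$ in its interior. We write $\|\cdot\|_\sigma$ for the Sobolev norm of order $\sigma$ on a fixed compact neighborhood of $M_0$. For a distribution $u$ and a kernel $k$, let $T_ku(x)=u(k(x,\cdot))$, and abbreviate $T=T_\Theta$. Constants never depend on $N$.

### A.1 Regularity of the kernels and proof of Proposition 2.1

Call $k$ *polar smooth* if $k(x,x+r\omega)$ is smooth in $x$, $r\ge0$ and the unit vector $\omega$. We use the following standard fact [21, Section 7.1]. Suppose that a kernel in dimension $m$ equals a smooth function plus $r^jk_1$, where $k_1$ is polar smooth and $j\ge1$ is an integer. Then it defines a classical pseudodifferential operator of order $-m-j$. Its principal symbol is the Fourier transform, away from zero, of the leading homogeneous term of $r^jk_1$. We also use Sobolev continuity and Gårding's inequality for such operators [21, Chapter 6].

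**Lemma A.1.** *For every $m\ge1$, the operators $T_\Theta$ and $T_{\mathcal K}$ are classical pseudodifferential operators of orders $-2s$ and $-2s-2$. In a chart that is isometric at $x$, their principal symbols at $x$ are $A_x$ and $B_x$. For real distributions supported in $M_0$ and lying in the respective Sobolev spaces,*
$$\|u\|_\Theta\asymp\|u\|_{-s},\qquad\|u\|_{\mathcal K}\asymp\|u\|_{-s-1},\qquad\|u\|_{\mathcal K}\le\|u\|_\Theta .$$

*Proof.* We first check that $0<\theta_l<\pi$ when $x\ne x'$. If the Gaussian preactivations at $x$ and $x'$ are proportional, their common independent bias forces them to be equal. For $l=1$ this gives $x=x'$. For $l>1$ the positive parts of the previous preactivations agree almost surely. By symmetry so do the negative parts, and we descend to $l=1$.

Next we show by induction that $\mathcal K_l-2x\cdot x'/d-l$ is $r^3$ times a polar smooth function. If this holds for $l$, then $1-\cos\theta_l$ is polar smooth and equals $\frac12r^2|\omega|_l^2+O(r^3)$. Since $|\omega|_l>0$, the ratio $\theta_l/r$ is polar smooth, with value $|\omega|_l$ at $r=0$. Now (1) and $\sin\theta-\theta\cos\theta=\theta^3/3+O(\theta^5)$ give the claim for $l+1$. They also give the second singularity in (3).

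The first singularity follows from
$$\Theta=\sum_{l\le L}\mathcal K_l-\frac1\pi\sum_{l<L}\theta_l\Theta_l,\qquad\Theta_l(x,x)=q_1+\dots+q_l .$$
Polar smoothness survives restriction to an embedded submanifold. This proves the statements about the symbols, and the upper bounds on the norms.

For the lower bounds, Gårding's inequality gives $\|u\|_{-s}^2\le C\|u\|_\Theta^2+C\|u\|_{-s-1/2}^2$, and similarly for $\mathcal K$. By Rellich compactness, the last term can be dropped once we know that the form vanishes only at $u=0$.

Write $\mathcal K_{l+1}=1+\sqrt{q_l(x)q_l(x')}\,J(\cos\theta_l)$, where $J(0)=1/\pi$ and $J'(\rho)=\frac12+\frac1\pi\arcsin\rho$. Thus $J(\rho)=\rho/2+\sum_{j\ge0}c_j\rho^{2j}$ with all $c_j>0$. With $n=\tilde x/|\tilde x|$, the Schur product theorem gives
$$\Theta\succeq\mathcal K\succeq2^{2-L}\mathcal K_2\succeq2^{2-L}c_j\,|\tilde x||\tilde x'|\,(n\cdot n')^{2j}.$$
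These inequalities extend to distributions by mollification. So a null vector of either form annihilates $|\tilde x|\,g(n)$ for every even polynomial $g$. The map $x\mapsto n$ is a diffeomorphism onto an open hemisphere, and even polynomials are dense in $C^\infty$ on its compact subsets. Hence $u=0$. ∎

Let $\mathcal E$ be the Hilbert space of real $H^{-s}$ distributions supported in $M_0$, with inner product $\langle\cdot,\cdot\rangle_\Theta$. It contains the point masses, since $s>m/2$. For finite $t$ define
$$\mathcal Cv=\frac tN\sum_kTv(x_k)\,\delta_{x_k},\qquad\mathcal R=e^{-\mathcal C}.$$
For $t=\infty$, let $\mathcal R$ be the orthogonal projection onto the complement of the span of the $\delta_{x_k}$. In both cases $\mathcal R$ is a self-adjoint contraction, and $u_x=\mathcal R\delta_x$.

*Proof of Proposition 2.1.* Apply Lemma A.1 with $M=\mathbb R^d$ and $M_0\supset\Omega$. Let $r=\operatorname{dist}(x,\mathcal X)>0$, and let $g$ be a bump supported in the open ball of radius $r$ about $x$, with $g(x)=1$. Then
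$$1=u_x(g)\le C\|u_x\|_{-s-1}\|g\|_{s+1}\le C\|u_x\|_{\mathcal K}\,r^{-3/2}.$$
For $t=\infty$, the projection property and the Lipschitz continuity of $\Theta$ give
$$\|u_x\|_{\mathcal K}^2\le\|u_x\|_\Theta^2\le\min_k\|\delta_x-\delta_{x_k}\|_\Theta^2\le Cr.\qquad∎$$

### A.2 Proof of Theorem 2.3

Set $\ell=N^{-1/m}$ in case (a), and $\ell=t^{-1/(m+1)}$ in case (b). Thus $Nℓ^m=1$ in the first case and $N\ell^m\to\infty$ in the second.

We will magnify a neighborhood of $x$ by $1/\ell$ and prove that $u_x$ converges in the NTK norm. This is a version of the screening effect [17]. The norm $\|\cdot\|_{\mathcal K}$ gives more relative weight to low frequencies, so we also need a separate bound on those.

#### A.2.1 Control of the low frequencies

**Lemma A.2.** *For a random test point as in Theorem 2.3, the following variables are tight:*
$$\Xi_N=\ell^{-1}\|u_x\|_{-s}^2+\ell^{-7/2}\|u_x\|_{-s-5/4}^2 .$$

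*Proof.* There are disjoint subcubes $D_1,\dots,D_J$ of the unit cube such that, for any $y_j\in D_j$,
$$\sup|e|^2\le C\Big(|e|_{H^s}^2+\sum_je(y_j)^2\Big). \tag{6}$$
Here $|\cdot|_{H^s}$ is the top-order Sobolev or Slobodeckij seminorm on the cube. Indeed, by the Bramble–Hilbert lemma [22] and Sobolev embedding, $e$ is uniformly within $C|e|_{H^s}$ of a polynomial of degree less than $s$. We take the $D_j$ to be small neighborhoods of a unisolvent set for these polynomials.

Cover $S$ by finitely many relatively compact coordinate patches inside $M_0$. It suffices to treat one. Divide it into cubes $D$ of side $\Lambda\ell$. Call $D$ *good* if each of its rescaled subcubes contains at least $N\ell^m$ samples.

At a Lebesgue point $x$ with $p(x)>0$, the expected counts in the subcubes of the cube containing $x$ are eventually at least $c\,p(x)\Lambda^mN\ell^m$. Chebyshev's inequality and dominated convergence in $x$ therefore give
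$$\lim_{\Lambda\to\infty}\limsup_N\mathbb P(x\text{ lies in no good cube})=0. \tag{7}$$

For $v\in\mathcal E$, put $e=T\mathcal Rv$, so that $e(x)=\langle u_x,v\rangle_\Theta$. Then $\|e\|_s\le C\|v\|_\Theta$, and
$$\frac1N\sum_ke(x_k)^2\le\ell^{m+1}\|v\|_\Theta^2 .$$
In case (a) the left side is zero. In case (b) it is $t^{-1}\langle\mathcal Ce^{-2\mathcal C}v,v\rangle_\Theta$.

Rescale (6) to each good cube, choosing in each subcube the sample that minimizes $e^2$. Since $2s-m=1$, summing gives
$$
\sum_{D\text{ good}}\sup_D|e|^2\le C_\Lambda\Big(\ell\|e\|_s^2+\frac1{N\ell^m}\sum_ke(x_k)^2\Big)\le C_\Lambda\ell\|v\|_\Theta^2. \tag{8}
$$
In particular, $\|u_x\|_\Theta^2\le C_\Lambda\ell$ on good cubes.

By Lemma A.1, each functional $u\mapsto u(g)$ is represented in $\mathcal E$ by a vector of norm at most $C\|g\|_s$. So (8) also gives
$$\int_{\rm good}|u_x(g)|^2dx\le C_\Lambda\ell^{m+1}\|g\|_s^2. \tag{9}$$

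A finite partition of unity $(\chi_i)$ and Fourier series in each chart give
$$\|u\|_{-\sigma}^2\asymp\sum_i\sum_{k\in\mathbb Z^m}\langle k\rangle^{-2\sigma}|u(\chi_ie^{\mathrm ik\cdot y})|^2,\qquad\langle k\rangle=(1+|k|^2)^{1/2}.$$
Take $\sigma=s+5/4$ and $u=u_x$. On good cubes, the terms with $\langle k\rangle>1/\ell$ sum to at most $C\ell^{5/2}\|u_x\|_{-s}^2\le C_\Lambda\ell^{7/2}$. By (9), the integral of the remaining terms over the good cubes is at most
$$C_\Lambda\ell^{m+1}\sum_{\langle k\rangle\le1/\ell}\langle k\rangle^{-5/2}\le C_\Lambda\ell^{7/2}.$$
This is where we use $m\ge3$.

Hence the set of points in good cubes with $\Xi_N>b$ has volume at most $C_\Lambda/b$, for every sample. The test distribution is absolutely continuous, so (7) finishes the proof. ∎

#### A.2.2 Magnification around a point

This subsection and the next are deterministic. The argument is in the spirit of convergence of varying Hilbert spaces [19].

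Fix $x\in S$ and a chart centered at $x$ whose differential there is an isometry. Write $A=A_x$ and $B=B_x$. Let $\chi$ be a cutoff supported in the chart and in $M_0$, equal to one near zero. Let $\mathcal S_0$ consist of the real Schwartz functions whose Fourier transform has compact support away from zero. It is dense in $\mathcal G$ for $|\cdot|_*$, and the Fourier multiplier $A(D)$ maps it onto itself.

For $F\in H^s(\mathbb R^m)$ and $\mu\in\mathcal S_0$, define a function and a measure by
$$F_\ell(y)=\ell\,\chi(y)F(y/\ell),\qquad\mu^\ell=\ell^{-m}\chi(y)\mu(y/\ell)\,dy .$$
Scaling gives
$$
\limsup\ell^{-1}\|F_\ell\|_s^2\le C|F|_*^2,\qquad
\limsup\ell^{m-2\sigma}\|\mu^\ell\|_{-\sigma}^2\le C_\sigma\int|\xi|^{-2\sigma}|\hat\mu|^2d\xi. \tag{10}
$$
Lemma A.1 gives
$$
\|T\mu^\ell-(A(D)\mu)_\ell\|_s=o(\ell^{1/2}),\qquad
\ell^{-1}\|\mu^\ell\|_\Theta^2\to\int A|\hat\mu|^2d\xi,\qquad
\ell^{-3}\|\mu^\ell\|_{\mathcal K}^2\to\int B|\hat\mu|^2d\xi. \tag{11}
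$$
To verify (11), localize $T\chi$ to the chart and call its full symbol $\varsigma$. The remainder has a smooth kernel. It contributes $O(\ell^j)$ for every $j$, because all moments of $\mu$ vanish. The localized part of $\ell^{-1}T\mu^\ell(\ell y)$ is
$$\int e^{\mathrm iy\cdot\xi}\,\ell^{-2s}\varsigma(\ell y,\xi/\ell)\,\hat\mu(\xi)\,d\xi .$$
On the support of $\hat\mu$, the rescaled symbol and all its derivatives are bounded, and they converge locally uniformly to those of $A$. Integration by parts in $\xi$ shows that the integral converges to $A(D)\mu$ in the Schwartz topology. The same argument applies to $T_{\mathcal K}$, and (11) follows.

For $v\in\mathcal E$, define its rescaled potential $G[v](y)=\ell^{-1}Tv(\ell y)$. Since $\|\delta_y-\delta_{y'}\|_\Theta^2\le C|y-y'|$,
$$|G[v](y)-G[v](y')|\le C\ell^{-1/2}\|v\|_\Theta\,|y-y'|^{1/2}. \tag{12}$$
Say that $v_N$ converges *weakly* to $G$ if $\|v_N\|_\Theta^2=O(\ell)$ and $G[v_N]\to G$ locally uniformly. Say that it converges *strongly* if also $\ell^{-1}\|v_N\|_\Theta^2\to|G|_*^2$. By (12), a sequence with $\|v_N\|_\Theta^2=O(\ell)$ and bounded $G[v_N](0)$ has a weakly convergent subsequence.

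**Lemma A.3.** *Suppose that $v_N\to G$ weakly.*

1. *$G\in\mathcal G$, and $|G|_*^2\le\liminf\ell^{-1}\|v_N\|_\Theta^2$.*
2. *$\ell^{-1}\langle v_N,\mu^\ell\rangle_\Theta\to\langle G,A(D)\mu\rangle_*$ for $\mu\in\mathcal S_0$, and $\ell^{-1}v_N(F_\ell)\to\langle G,F\rangle_*$ for $F\in H^s(\mathbb R^m)$.*
3. *If $v'_N\to G'$ strongly, then $\ell^{-1}\langle v_N,v_N'\rangle_\Theta\to\langle G,G'\rangle_*$.*

*Proof.* By (12), $G$ is Hölder. Dominated convergence gives
$$\ell^{-1}\langle v_N,\mu^\ell\rangle_\Theta=\int\chi(\ell y)\,G[v_N]\,\mu\,dy\to\int G\mu\,dy .$$
Cauchy–Schwarz and (11) bound the square of the limit by $\liminf\ell^{-1}\|v_N\|_\Theta^2\cdot\int A|\hat\mu|^2d\xi$. Duality now proves part 1 and the first limit in part 2.

For $F=A(D)\mu$, the second limit follows from the first and (11). It extends to $H^s$ by density and (10).

For part 3, expanding the square shows that $\ell^{-1}\|v'_N-\mu^\ell\|_\Theta^2\to|G'-A(D)\mu|_*^2$. This can be made arbitrarily small, so part 2 applies. ∎

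#### A.2.3 The limit of the residual

Let $\omega_N=(N\ell^m)^{-1}\sum_k\delta_{x_k/\ell}$, where the sum runs over the samples in the chart. Write $u_N=u_x$.

**Lemma A.4.** *Suppose that $\Xi_N$ is bounded. In case (a), suppose that $\omega_N$ converges vaguely to the counting measure of a nonempty locally finite set $\Pi\not\ni0$, and put $U=U_\Pi$. In case (b), suppose that it converges vaguely to $p\,dy$ for a constant $p>0$, and put $U=e^{-pA}$. Then*
$$\ell^{-1}\|u_N-\mu^\ell\|_\Theta^2\to\int A|U-\hat\mu|^2d\xi\quad\text{for all }\mu\in\mathcal S_0, \tag{13}$$
$$\ell^{-3}\|u_N\|_{\mathcal K}^2\to\int B|U|^2d\xi. \tag{14}$$

*Proof of (13) in case (a).* The potential $G[u_N]$ vanishes at the rescaled samples, and $G[u_N](0)=\ell^{-1}\|u_N\|_\Theta^2$ is bounded. Every subsequence therefore has a weak limit point $G$, and $G|_\Pi=0$.

Let $F\in H^s$ have compact support and vanish on $\Pi$. Choose an open ball containing its support, with no point of $\Pi$ on its boundary. For large $N$, the rescaled samples in the ball consist of one point $y_N\to y$ for each point $y$ of $\Pi$ in it. Choose disjointly supported bumps $\beta_y$ in the ball, equal to one near $y$ and zero at the origin.

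The function $F^N=F-\sum_yF(y_N)\beta_y$ vanishes at every rescaled sample. By (2), $u_N(F^N_\ell)=\ell F(0)$. Since $F(y_N)\to0$, Lemma A.3 yields $\langle G,F\rangle_*=F(0)$.

Now let $F\in\mathcal G$ vanish on $\Pi$, and let $\zeta$ be a cutoff equal to one near zero. Splitting frequencies at $|\xi|=1$ gives $|\zeta F|_*\le C(|F|_*+|F(0)|)$. By scaling,
$$|\zeta(\cdot/R)F|_*\le C\big(|F|_*+R^{-1/2}|F(0)|\big).$$
Testing against $\mathcal S_0$ shows that $\zeta(\cdot/R)F$ tends to $F$ weakly for $\langle\cdot,\cdot\rangle_*$ as $R\to\infty$. So $G$ satisfies (4), and $G=G_\Pi$.

Taking $F=G$ gives $|G|_*^2=G(0)=\lim\ell^{-1}\|u_N\|_\Theta^2$. The convergence is thus strong, which implies (13).

*Proof of (13) in case (b).* Put $v^j=(I+\mathcal C)^{-j}\delta_x$. For $j\ge1$,
$$E_j:=\ell^{-1}\big(\|v^j\|_\Theta^2+\langle\mathcal Cv^j,v^j\rangle_\Theta\big)=\ell^{-1}\langle v^{j-1},v^j\rangle_\Theta. \tag{15}$$
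Our choice of $\ell$ gives $\int G[v]^2d\omega_N\le\ell^{-1}\langle\mathcal Cv,v\rangle_\Theta$. The $\omega_N$-mass of the unit ball is eventually bounded below. Averaging (12) over that ball therefore gives $G[v^j](0)^2\le CE_j$.

Since $E_1=G[v^1](0)$, the sequence $E_1$ is bounded. By (15), so is each $E_j$. Along a subsequence, each $v^j$ with $j\ge1$ has a weak limit $G^j$, and
$$p\int(G^j)^2dy\le\liminf\ell^{-1}\langle\mathcal Cv^j,v^j\rangle_\Theta. \tag{16}$$
In particular $G^j\in H^s$.

Test $(I+\mathcal C)v^j=v^{j-1}$ against $F_\ell$ with $F\in C_c^\infty$. By Lemma A.3, the limit is
$$
\langle G^j,F\rangle_*+p\int G^jF\,dy=\begin{cases}F(0),&j=1,\\ \langle G^{j-1},F\rangle_*,&j\ge2.\end{cases}
$$
This extends to $F\in H^s$, and it forces $\hat G^j=A(1+pA)^{-j}$.

Take $F=G^j$ and compare with (15). For $j\ge2$, use induction and Lemma A.3(3). We find that $E_j\to|G^j|_*^2+p\int(G^j)^2$. By Lemma A.3(1) and (16), the two summands converge separately. Thus $v^j\to G^j$ strongly.

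Finally, $u_N=\psi(\mathcal C)v^1$ with $\psi(z)=(1+z)e^{-z}$. Approximate $\psi$ uniformly on $[0,\infty)$, within $\varepsilon$, by a polynomial in $(1+z)^{-1}$. The corresponding combination of the $v^j$ converges strongly, by Lemma A.3(3). The approximation error is $O(\varepsilon\ell^{1/2})$ in $\mathcal E$, and $O(\varepsilon)$ in $L^2(A\,d\xi)$ for the limit. This proves (13).

*Proof of (14).* Let $\sigma=s+5/4$. By (11) and (13), $\ell^{-1}u_N(F_\ell)\to\int U\overline{\hat F}\,d\xi$ for $F\in\mathcal S_0$. We have $\|u_N\|_{-\sigma}=O(\ell^{7/4})$, and scaling gives
$$\limsup\ell^{3/2}\|F_\ell\|_\sigma^2\le C\int|\xi|^{2\sigma}|\hat F|^2d\xi .$$
By duality, $\int|\xi|^{-2\sigma}|U|^2d\xi<\infty$.

Choose $\mu_j\in\mathcal S_0$ with $\hat\mu_j\to U$ in $L^2\big((|\xi|^{-2s}+|\xi|^{-2\sigma})d\xi\big)$. They then converge in $L^2(B\,d\xi)$ too. For $w=u_N-\mu_j^\ell$, Lemma A.1 and interpolation of Sobolev norms give
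$$\ell^{-3}\|w\|_{\mathcal K}^2\le C\big(\ell^{-1}\|w\|_\Theta^2\big)^{1/5}\big(\ell^{-7/2}\|w\|_{-\sigma}^2\big)^{4/5}.$$
By (10), the limit superior in $N$ of the second factor is bounded uniformly in $j$. By (13), the limit of the first factor tends to zero with $j$. The last limit in (11) now gives (14). ∎

#### A.2.4 Return to random samples

Fix a Lebesgue point $x$ with $p(x)>0$. In case (a), the Poisson limit theorem shows that $\omega_N$ converges in law to a Poisson process of intensity $p(x)$. In case (b), Chebyshev's inequality shows that it converges to $p(x)\,dy$ in probability. By Skorokhod's theorem, we may realize the samples so that the convergence is almost sure.

Put $W_N=\ell^{-3}\mathbb V^a_t(x)$ and $W=\int B|U|^2d\xi\in[0,\infty]$. Lemma A.4 applies along every subsequence on which $\Xi_N\le b$. For continuous $\psi$ on $[0,\infty]$, it follows that
$$\big|\mathbb E[\psi(W_N)\mid x]-\mathbb E[\psi(W)\mid x]\big|\le2\|\psi\|_\infty\,\mathbb P(\Xi_N>b\mid x)+o(1).$$
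Integrate over $x$, let $N\to\infty$, and then let $b\to\infty$ using Lemma A.2. The conditional laws given $x$ thus converge in probability. This also permits multiplication by measurable functions of $x$.

Interpolation gives $W_N\le C\,\Xi_N$, so $W<\infty$ almost surely. Around distinct test points the Poisson limits are independent, and the same argument gives joint convergence.

Dilating $\Pi$ by $\rho$ replaces $U_\Pi(\xi)$ by $U_\Pi(\rho\xi)$. So in case (a), $W$ has the law of $p(x)^{-3/m}Z_x$. In case (b), homogeneity gives $W=(\nu(x)/p(x))^{3/(m+1)}$.

It remains to bound $Z_x$ from below. Let $r=\operatorname{dist}(0,\Pi)$, and insert into (4) a bump $F$ of radius $r$ with $F(0)=1$. Then
$$1=\int U_\Pi\overline{\hat F}\,d\xi\le Z_x^{1/2}\Big(\int|\hat F|^2/B\,d\xi\Big)^{1/2}=CZ_x^{1/2}r^{-3/2}.$$
Since $r$ is positive and has unbounded support, the same holds for $Z_x$. ∎

### A.3 Proof of Theorem 2.4

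Here $m=d$ and $\ell=N^{-1/d}$. We describe neurons by half-spaces, as in the Radon transform approach of [20]. For a finite signed measure $u$, let
$$H_u(w)=\int\mathbf 1\{w\cdot\tilde x>0\}\,\tilde x\,du(x).$$
With independent standard Gaussians $w_i\in\mathbb R^{d+1}$ and $a_i\in\mathbb R$, the empirical NTK is
$$\langle u,v\rangle_{\Theta_{\theta_0}}=u(1)v(1)+\frac2h\sum_{i=1}^hH_u(w_i)^\top(w_iw_i^\top+a_i^2I)\,H_v(w_i). \tag{17}$$
Its mean is $\langle u,v\rangle_\Theta$. Moreover,
$$\|u\|_{\mathcal K}^2=u(1)^2+2\,\mathbb E(w\cdot H_u)^2,\qquad\|u\|_\Theta^2=\|u\|_{\mathcal K}^2+2\,\mathbb E|H_u|^2. \tag{18}$$

**Lemma A.5.** *$\sup_w|H_{\alpha_N}(w)-H_\alpha(w)|\to0$ in probability.*

*Proof.* The measure $\alpha_N=\sum_k\alpha_k\delta_{x_k}$ is the orthogonal projection of $\alpha\,dx$ onto the span of the $\delta_{x_k}$. Put $e=\alpha-\alpha_N$ and $\rho=\ell\log N$.

With probability tending to one, every grid cube of side $\rho$ that meets the support of $\alpha$ has a sample in each of its subcubes. Since $Te$ vanishes at the samples, (6) gives $\|Te\|_{L^2(\operatorname{supp}\alpha)}\le C\rho^s\|e\|_\Theta$. As $\|e\|_\Theta^2=\int\alpha\,Te\,dx$, we obtain
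$$\|e\|_\Theta\le C\rho^s. \tag{19}$$

Let $r_k$ be the smaller of $\ell$ and half the distance from $x_k$ to the nearest other sample. Take disjointly supported bumps $\beta_k$ of radius $r_k$, with $\beta_k(x_k)=1$. Then
$$\Big\|\sum_kc_k\beta_k\Big\|_s^2\le C\sum_kc_k^2\,r_k^{d-2s}=C\sum_kc_k^2/r_k .$$
For integer orders this follows from disjointness, and for other orders by interpolation.

Put $\Gamma=\sum_k\alpha_k^2r_k$ and $g=\sum_k\alpha_kr_k\beta_k$. By (19),
$$\Gamma=\alpha(g)-e(g)\le C\sum_k|\alpha_k|r_k^{d+1}+C\rho^s\Gamma^{1/2}\le C\big((N\ell^{2d+1})^{1/2}+\rho^s\big)\Gamma^{1/2}.$$
Hence $\Gamma\le C\rho^{2s}$.

Since $p$ is bounded, $\mathbb P(r_k<\tau\ell)\le C\tau^d$ for $\tau\le1$. As $d\ge3$, this gives $\sum_kr_k^{-2}=O_p(N\ell^{-2})$.

Set $\eta=\ell^{1/2}$. By the Vapnik–Chervonenkis bound, the largest number of samples in any slab of width $\eta$ is $O_p(N\eta)$. By Hölder's inequality, the total variation of $\alpha_N$ in any such slab is at most
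$$\Gamma^{1/2}\,O_p\big((N\eta)^{1/4}(N\ell^{-2})^{1/4}\big)=O_p(\eta^{1/4}\log^sN).$$
That of $\alpha$ is $O(\eta)$.

We may therefore smooth each half-space indicator across a slab of width $\eta$, at a cost that tends to zero uniformly. The smoothed integrand has $H^s$ norm at most $C\eta^{-s}$. By (19), its integral against $e$ is at most $C(\rho/\eta)^s\to0$. ∎

*Proof of the theorem.* Write $u=u_x$. By (17), $h\mathbb V^c=4\,\mathbb V[Y]$, where $Y=H_u^\top(ww^\top+a^2I)H_{\alpha_N}$. Lemma A.2 gives $\|u\|_\Theta^2=O_p(\ell)$ and $\|u\|_{\mathcal K}^2=O_p(\ell^3)$.

Since $\langle u,\alpha_N\rangle_\Theta=0$, we have $2|\mathbb EY|=|u(1)\alpha_N(1)|\le\|u\|_{\mathcal K}\|\alpha\|_\Theta$. The functions $H$ depend only on the direction of $w$, which is independent of $|w|$. So (18) and Lemma A.5 give
$$\|Y-a^2H_u\cdot H_\alpha\|_{L^2}\le C\|u\|_{\mathcal K}\sup|H_{\alpha_N}|+C\|u\|_\Theta\sup|H_{\alpha_N}-H_\alpha|=o_p(\ell^{1/2}).$$
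Using $\mathbb Ea^4=3$, we conclude that
$$h\mathbb V^c(x)=12\,\mathfrak q(u)+o_p(\ell),\qquad\mathfrak q(u)=\mathbb E(H_u\cdot H_\alpha)^2\le C\|u\|_\Theta^2. \tag{20}$$

We now evaluate $\mathfrak q$ on $\mu^\ell$ for $\mu\in\mathcal S_0$. Write the half-space of $w$ as $\{x':n\cdot x'>\rho\}$. The unit vector $n$ is uniform. The offset $\rho$ is independent of $n$, with an even, bounded, continuous density $\varpi$.

At $\rho=n\cdot x+\ell\tau$, up to an error smaller than every power of $\ell$,
$$H_{\mu^\ell}=\tilde x\,I(n,\tau)+\ell\,I_1(n,\tau),\qquad I(n,\tau)=\int_{n\cdot y>\tau}\mu(y)\,dy .$$
Here $I_1$ is the corresponding integral of $(\sqrt{2/d}\,y,0)\,\mu(y)$. Both $I$ and $I_1$ decrease rapidly in $|\tau|$, because the moments of $\mu$ vanish.

The Fourier slice theorem gives $\int I(n,\tau)^2d\tau=\pi^{-1}\int_0^\infty|\hat\mu(rn)|^2r^{-2}dr$. Hence, with $n=\xi/|\xi|$ and a constant $c_d$,
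$$\ell^{-1}\mathfrak q(\mu^\ell)\to c_d\int\varpi(n\cdot x)\,\lambda(x,\xi)^2\,|\hat\mu|^2|\xi|^{-d-1}d\xi .$$
The same computation applies to $\mathbb E|H_{\mu^\ell}|^2$, with $|\tilde x|^2=q_1$ in place of $\lambda^2$. Comparing it with (11) and (18) shows that $A_x(\xi)=2q_1c_d\,\varpi(n\cdot x)|\xi|^{-d-1}$. Therefore
$$12\,\ell^{-1}\mathfrak q(\mu^\ell)\to\frac6{q_1}\int\lambda^2A_x|\hat\mu|^2d\xi .$$
By (20), $\sqrt{\mathfrak q}$ is a seminorm dominated by $\|\cdot\|_\Theta$. So (13) transfers this limit to $u$, with $U_\Pi$ in place of $\hat\mu$. The argument of Section A.2.4 gives the convergence in law. The scaling factor is now $p(x)^{-1/d}$.

It remains to prove positivity. If $\lambda(x,\cdot)\not\equiv0$, continuity shows that it is nonzero on an open cone. Suppose that $U_\Pi$ vanished almost everywhere on this cone, and hence on its opposite. Take $n$ in the cone, and put $F(y)=\beta(y)\cos(kn\cdot y)$, where $\beta$ is a bump that avoids $\Pi$ and has $\beta(0)=1$. By (4), $\int U_\Pi\overline{\hat F}\,d\xi=1$ for every $k$. But the integral of $|\hat F|^2/A_x$ outside the two cones tends to zero as $k\to\infty$. This contradicts Cauchy–Schwarz. ∎

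### A.4 Proofs for Section 3

*Proof of Proposition 3.1.* By Theorem 2.3, both variances tend to zero in probability at $x_{\rm in}$. By Proposition 2.1, they are bounded below at each point outside $S$, uniformly in $N$. This proves part 1.

For parts 2 and 3, let $\Lambda=dP_{\rm out}/dP$, which is proportional to $\nu/p$. Let $x,x'$ be independent with law $P$. For a score $V$, put $\pi_V=\mathbf 1\{V(x')>V(x)\}+\frac12\mathbf 1\{V(x')=V(x)\}$. Its AUROC is $\mathbb E[\Lambda(x')\pi_V]$. Symmetrizing in $x$ and $x'$ gives
$$\mathrm{AUROC}(V)=\tfrac12+\mathbb E\big[(\Lambda(x')-\Lambda(x))_+\,(\pi_V-\tfrac12)\big].$$
The maximum is attained by $V=\Lambda$, and
$$\mathrm{AUROC}^*-\mathrm{AUROC}(V)=\mathbb E\big[(\Lambda(x')-\Lambda(x))_+\,(1-\pi_V)\big].$$

For $V=\mathbb V_t^a$, Theorem 2.3(b) gives $\pi_V\to1$ in probability on the event $\Lambda(x')>\Lambda(x)$. Dominated convergence proves part 2.

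For $V=\mathbb V^a_\infty$, the convergence of conditional laws in Section A.2.4 bounds the limit inferior of the gap from below by
$$\mathbb E\Big[(\Lambda(x')-\Lambda(x))_+\,\mathbf 1\big\{p(x')^{-3/m}Z_{x'}<p(x)^{-3/m}Z_x\big\}\Big].$$
Given $x$ and $x'$, the two limits are independent, $Z_{x'}$ is finite, and $Z_x$ has unbounded support. The event therefore has positive conditional probability. This proves part 3. ∎

*Proof of Proposition 3.2.* Let $\gamma$ be a smooth even function that is positive on $1<|\rho|<2$ and zero elsewhere. Define $\alpha$ by $\hat\alpha(\xi)=\widehat{\gamma''}(|\xi|)$. Since $\widehat{\gamma''}$ is even and entire, the Paley–Wiener–Schwartz theorem shows that $\alpha$ is smooth, radial and supported in the ball of radius $2$. By the Fourier slice theorem, its integral over the hyperplane $n\cdot x'=\tau$ is $\gamma''(\tau)$.

For a unit vector $n$, put $\rho=n\cdot x$ and $\kappa(\rho)=1+2\rho^2/d$. Radial symmetry gives
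$$\lambda(x,n)=\int_\rho^\infty\Big(1+\frac{2\rho\tau}d\Big)\gamma''(\tau)\,d\tau=-\kappa(\rho)^{3/2}\,\frac{d}{d\rho}\frac{\gamma(\rho)}{\sqrt{\kappa(\rho)}} .$$
If $|x|<1$, this vanishes for every $n$. If $|x|>1$, it is nonzero for some $n$, because $\gamma/\sqrt\kappa$ is zero at $1$ and positive just above $1$.

Let $P$ put mass $\delta$ uniformly on the unit ball and mass $1-\delta$ uniformly on the shell $1<|x|<3$. Let $P_{\rm out}$ be uniform on the unit ball. By Theorem 2.4, $N^{1/d}h\mathbb V^c$ tends to zero on the ball and has a positive limit on the shell. Hence $\limsup\mathrm{AUROC}(\mathbb V^c)\le\delta$.

Let $x'$ be uniform on the ball and $x$ uniform on the shell. Theorem 2.3(a) gives
$$\liminf_N\mathrm{AUROC}(\mathbb V^a_\infty)\ge(1-\delta)\,\mathbb P\bigg[\frac{Z_{x'}}{Z_x}>\Big(\frac{\delta(3^d-1)}{1-\delta}\Big)^{3/d}\bigg].$$
The ratio $Z_{x'}/Z_x$ is almost surely positive, and its law does not depend on $\delta$. So the right side tends to $1$ as $\delta\to0$, and any sufficiently small $\delta\le\varepsilon$ proves the claim. ∎
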